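# An Inverse Ackermann Lower Bound for Learning Coefficients of Polynomial Models, and Examples That Attain Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the learning coefficient (the real log canonical threshold) of a polynomial can be when its real zero set is small. Suppose that the polynomial has degree $D$ and that its real zero set has codimension $c$ at a point. We prove that the threshold there is at least $\kappa 2^{\alpha(c)}/D$, where $\alpha$ is the inverse Ackermann function and $\kappa>0$ is absolute. For every $c$, we construct a sum of squares of suitable degree, in $c$ variables and with a single real zero, that attains this bound up to an absolute factor. Over the complex field, the corresponding bound for homogeneous ideals is linear in $c$. We also give bounds for fixed degrees. As an application, we find, up to an absolute factor, the least product of degree and threshold at the deepest singular point of forms of one degree whose real zeros make up finitely many lines.

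## 1. Introduction

In Bayesian estimation, the effective complexity of a model is measured by its learning coefficient $\lambda$. A regular model with $d$ parameters has $\lambda=d/2$. For a singular model, $\lambda$ is the real log canonical threshold of the Kullback function [1], and its value enters model selection [2]. It is often easier to determine the set of true parameters than to compute $\lambda$, so one would like to know what this set says about $\lambda$.

Aoyagi [3] gave two methods for the homogeneous case: finding a deepest singular point and adding variables. For forms $f_1,\dots,f_m$ of degree $e$ in $d$ variables, the origin is a deepest point of $f=\sum f_i^2$, and one blowup gives $\lambda\le d/(2e)$. Equality holds if there is no other real zero. Any loss comes from a nonzero real zero, where the second method allows us to dehomogenize.

Over the complex field, the loss is controlled by the size of the zero set. A theorem of de Fernex, Ein and Mustață [4] implies $\lambda\ge c/(2e)$ when the common *complex* zeros have codimension $c$. However, true parameters are real, and [3] shows by example that theorems on complex thresholds can fail over the real field.

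In this paper, we determine what remains of this lower bound when $c$ is the codimension of the *real* zero set. The factor $c$ must be replaced by $2^{\alpha(c)}$, and this is the correct order (Theorem 5). Homogeneity is not needed. For a fixed degree $D$ with $3\cdot2^{k-2}\le D<2^k$ and $k\ge3$, the least threshold at an isolated real zero lies on the $k$th level of the inverse Ackermann hierarchy, up to bounded iteration (Theorems 2 and 4). In the homogeneous case, two real lines of zeros already suffice to lower the value $d/6$ for cubic forms to $O(\log^*d)$ (Section 3.1).

The classical real lower bound is $\lambda\ge1/D$; see [5]. Effective Łojasiewicz inequalities [6–8] have exponents that are exponential in $d$, so they give no bound that grows with the dimension. Real and complex thresholds are compared in [9,10]. Our examples start from the familiar repeated-power system that makes Łojasiewicz exponents large; see [7].

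Our lower bound uses the decomposition of forms of low rank, an idea due to Schmidt [11]. It was developed by Ananyan and Hochster [12], by Kane [13] for small-value probabilities of polynomials, and in a relative form by Lampert and Ziegler [14]. We turn only the factors of at most half the degree into added variables, and this produces the base two in $2^{\alpha(c)}$.

Section 2 fixes notation. Section 3 gives the examples, the lower bounds and two applications, and Section 4 concludes. The appendices contain the quoted results and the longer proofs.

## 2. Learning Coefficients and the Ackermann Hierarchy

Let $q(x)$ be a true density and $p(x|w)$ a model with a smooth positive prior. Its Kullback function is
$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$
Under the conditions of [1], the expected Bayesian generalization error for $n$ samples is $\lambda/n+o(1/n)$, where $\lambda$ is the least local threshold of $K$. We call the model polynomial if $K$ is locally bounded above and below by positive multiples of a polynomial. The two functions then have the same thresholds.

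**Definition 1.** Let $f$ be a nonzero real polynomial on $\mathbb R^d$, with real zero set $Z(f)$. For $w^*\in Z(f)$, set
$$\lambda_{w^*}(f)=\sup\{s:|f|^{-s}\text{ is integrable near }w^*\},\qquad c_{w^*}(f)=d-\dim_{w^*}Z(f).$$

If $\operatorname{vol}\{w\in W:|f(w)|\le\varepsilon\}=O(\varepsilon^s)$ for some neighborhood $W$ of $w^*$, then $\lambda_{w^*}(f)\ge s$.

**Definition 2.** A superscript $(m)$ on a function denotes its $m$th iterate. For positive integers, set
$$A_1(n)=2n,\qquad A_{k+1}(n)=A_k^{(n)}(1),$$
$$\alpha_k(c)=\min\{n\ge1:A_k(n)\ge c\},\qquad \alpha(c)=\min\{k\ge1:A_k(3)\ge c\}.$$

Thus, $A_2(n)=2^n$, $A_3(n)$ is a tower of $n$ twos, and $\alpha_3(c)=\log^*c$ for $c\ge2$. The value $A_k(n)$ is nondecreasing in both arguments, and $A_k(1)=2$, $A_k(2)=4$. The definition gives
$$A_k^{(m)}(n)\le A_{k+1}(m+n),\qquad A_{k+2}(3)=A_k(A_{k+1}(3)),\qquad A_k(3)\ge2^k. \tag{1}$$

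## 3. Main Theorems and Extremal Singularities

Constants in $O(\cdot)$ may depend on the given polynomials and on the number of variables. Only exponents have to be uniform.

**Definition 3.** Let $F$ be a real polynomial map in ordered variables $z_1,\dots,z_a$ whose only real zero is the origin. Choose coordinates
$$\phi_i=z_i-p_i(z_{i+1},\dots,z_a),$$
where the $p_i$ are polynomials without constant term, so that $\phi_a=z_a$. Give $\phi_i$ a weight $\omega_i>0$. The *order* of a polynomial is the least weight of its monomials in the $\phi_i$.

We call $F$ a *chain of cost $s$ and gain $G\ge1$* if all of its components have order at least one and
$$\omega_1+\dots+\omega_{a-1}\le s,\qquad \omega_a=1/G .$$

By increasing $\omega_a$, we can lower the gain to any value in $[1,G]$ at the same cost.

**Example 1.** The map
$$(x_0,\ x_0-x_1^2,\ \dots,\ x_{p-1}-x_p^2)$$
is a chain of cost $p$ and gain $2^p$. Give each $x_{i-1}-x_i^2$ weight one and $x_p$ weight $2^{-p}$; then $x_i$ has order at least $2^{-i}$. For $p=0$, we call it the trivial chain.

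**Theorem 1 (Method to attach chains).** *Let $F(z_1,\dots,z_a)$ and $F'(z')$ be chains in disjoint variables, with costs $s,s'$ and gains $G,G'$. Then*
$$\bigl(F(z),\ z_a-\|F'(z')\|^2\bigr)$$
*is a chain in $(z,z')$ of cost $s+1+s'/(2G)$ and gain $2GG'$.*

(Proof) At a real zero, $z=0$. Hence $F'(z')=0$ and $z'=0$.

Keep $\phi_1,\dots,\phi_{a-1}$ and their weights. Replace $\phi_a$ by $z_a-\|F'\|^2$, with weight one, and divide all weights of the second chain by $2G$. Then $\|F'\|^2$ has order at least $1/G$, and so does $z_a$. The components of $F$, written in $\phi_1,\dots,\phi_{a-1},z_a$, therefore still have order at least one. The cost and the gain are read off from the weights. Q.E.D.

The cost of the second chain is divided by the gain of the first. We now use this discount repeatedly.

**Theorem 2.** *For every $k\ge3$ and $d\ge1$, there is a polynomial map $F$ on $\mathbb R^d$, of degree at most $3\cdot2^{k-3}$, whose only real zero is the origin and for which*
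$$\lambda_0(\|F\|^2)\le2\alpha_k(d)+1 .$$

(Proof) We first show by induction on $k$ that, for every $n$, there is a chain of degree at most $3\cdot2^{k-3}$, cost $4n$ and gain $A_k(n)$.

Let $k=3$, and suppose that we have a chain of degree at most three and gain $h^2$, where $h$ is a positive integer. Take Example 1 with $p=2h$. Place new variables $v_{ij}$ ($1\le i,j\le p$, $i\ne j$) first, and adjoin $v_{ij}-x_ix_j$ both as components and as coordinates of weight one. The result $F'$ has cost $p^2$ and gain $2^p$. Moreover,
$$\|F'\|^2=Q^2+R,\qquad Q=x_1^2+\dots+x_p^2,\qquad \deg R\le3 .$$

Attaching $F'$ adds $1+p^2/(2h^2)=3$ to the cost and creates the component $z_a-Q^2-R$. Place one more variable $t$ first, with coordinate $t-Q$ of weight one. Replace that component by the pair
$$t-Q,\qquad z_a-t^2-R=(z_a-Q^2-R)-(t-Q)(t+Q).$$
We obtain a chain of degree at most three. Its cost has increased by four, and its gain can be lowered to $(2^h)^2$. Starting from the trivial chain, $n$ such steps give cost $4n$ and gain $A_3(n)^2\ge A_3(n)$.

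Assume the assertion for $k$. To a chain of integer gain $G$, attach a chain of degree at most $3\cdot2^{k-3}$, cost $4G$ and gain $A_k(G)$. The new component has degree at most $3\cdot2^{k-2}$. The cost increases by three, and the gain can be lowered to $A_k(G)$. Starting from the trivial chain, $n$ steps prove the assertion for $k+1$.

Now take $n=\alpha_k(d)$ and lower the gain to $d$. Attach the identity map of $\mathbb R^d$, with all weights one. The resulting chain has at least $d$ variables, and the sum of all of its weights is at most $4n+3/2$.

Set every variable after the first $d$ equal to zero. By triangularity, this is the same as setting $\phi_i=0$ for $i>d$. The restricted map $F$ still has only the origin as a real zero, and its components have order at least one.

The sets $\{|\phi_i|\le\varepsilon^{\omega_i},\ i\le d\}$ shrink to the origin and have volume at least $\varepsilon^{4n+3/2}$. On them, $\|F\|^2=O(\varepsilon^2)$. Hence, $\|F\|^{-2s}$ is not integrable near the origin if $2s>4n+3/2$. Q.E.D.

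The lower bounds rest on the following inequality. Its exponent does not depend on the number of variables, at the price of a small exceptional set.

**Theorem 3 (Łojasiewicz inequality outside a small set).** *There is an absolute positive integer $C_0$ with the following property. Let $k,D,n$ be integers with $2\le D<2^k$ and $n\ge D$, and set $L=A_k^{(C_0D)}(n)$. Let $f$ be a real polynomial of degree at most $D$ with $Z(f)\neq\emptyset$, and let $W$ be a ball. Then, for some $C$ and all small $\varepsilon$,*
$$\operatorname{vol}\{w\in W:\ |f(w)|\le\varepsilon,\ \operatorname{dist}(w,Z(f))>C\varepsilon^{1/L}\}\le C\varepsilon^n .$$

We prove this theorem in Appendix C. Set $C_1=C_0+1$.

**Theorem 4.** *Let $f$ be a nonzero real polynomial of degree at most $D$, where $2\le D<2^k$, and let $f(0)=0$. Write $\lambda=\lambda_0(f)$ and $c=c_0(f)$. Then*
$$c\le A_k^{(C_1D)}(\lfloor\lambda\rfloor+D),\qquad\text{and hence}\qquad \lambda\ge\alpha_k^{(C_1D)}(c)-D .$$

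(Proof) Apply Theorem 3 with $n=\lfloor\lambda\rfloor+D$ and a small ball $W$ about the origin. By Theorem 8 in Appendix A,
$$\operatorname{vol}\{w\in W:|f(w)|\le\varepsilon\}=O(\varepsilon^n+\varepsilon^{c/L}).$$
Thus, $\lambda\ge\min\{n,c/L\}$. Since $n>\lambda$ and $L\ge\max\{n,4\}$, we have $c<nL\le L^2\le A_k(L)$. Q.E.D.

**Remark 1.** Let $\Lambda_D(d)$ be the infimum of the thresholds at isolated real zeros of polynomials of degree at most $D$ in $d$ variables. If $k\ge3$ and $3\cdot2^{k-2}\le D<2^k$, then
$$\alpha_k^{(C_1D)}(d)-D\le\Lambda_D(d)\le2\alpha_k(d)+1 .$$
Every fixed iterate of $\alpha_k$ grows faster than $\alpha_{k+1}$. The level is therefore exactly three for degrees 6 and 7, four for degrees 12 to 15, five for degrees 24 to 31, and so on. For the other degrees above seven, our two bounds lie on adjacent levels.

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that every nonzero real polynomial $f$ with $f(0)=0$ satisfies*
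$$\lambda_0(f)\ge\kappa\,\frac{2^{\alpha(c_0(f))}}{\deg f}.$$
*Conversely, for every $d\ge1$, there is a sum of squares $f$ on $\mathbb R^d$ with $Z(f)=\{0\}$ and*
$$\lambda_0(f)\le21\,\frac{2^{\alpha(d)}}{\deg f}.$$

(Proof) Set $s=\lambda_0(f)\deg f$. By Lemma 1 in Appendix B, there is a polynomial $g$ with
$$2\le\deg g\le4s,\qquad 0\in Z(g)\subset Z(f),\qquad \lambda_0(g)<1 .$$
Choose $k$ with $4s<2^k\le8s$, and fix an absolute integer $j\ge2$ with $2^j\ge C_1+1$. Theorem 4, applied to $g$, and (1) give
$$c_0(f)\le c_0(g)\le A_{k+1}(2^{k+j})\le A_{k+j-1}(A_{k+j}(3))=A_{k+j+1}(3).$$
Hence, $2^{\alpha(c_0(f))}\le2^{j+4}s$.

For the converse, take $f=\|F\|^2$ from Theorem 2 with $k=\max\{3,\alpha(d)\}$. Then $\alpha_k(d)\le3$, so $\lambda_0(f)\le7$. Also, $\deg f\le3\cdot2^{k-2}\le3\cdot2^{\alpha(d)}$. Q.E.D.

### 3.1. A Learning Coefficient at a Deepest Singular Point

For a sum of squares of forms, Theorem 2 of [3] states that the threshold at the origin is at most the threshold at any other zero. Theorem 3 of [3] states that, at a zero with one coordinate equal to one, fixing that coordinate does not change the threshold.

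**Corollary 1.** *Let $f_1,\dots,f_m$ be real forms of degree $e$ in $d\ge3$ variables whose common real zero set is a nonempty finite union of lines. Then*
$$\kappa\,\frac{2^{\alpha(d-1)}}{2e}\le\lambda_0(f_1^2+\dots+f_m^2)\le\frac d{2e}.$$
*For every $d\ge3$ and $k\ge3$, there are such forms with $e=3\cdot2^{k-3}$, exactly two lines of zeros, and threshold at most $2\alpha_k(d)+3/2$. For $k=\max\{3,\alpha(d)\}$, they attain the lower bound up to an absolute factor.*

(Proof) The lower bound is Theorem 5. The upper bound follows from $\sum f_i^2=O(\|w\|^{2e})$.

Take $F$ on $\mathbb R^{d-2}$ from Theorem 2, add variables $w_0,t$, and set $Q=w_0t-t^2-\|w\|^2$. As forms, use the components of $w_0^eF(w/w_0)$ and the products $y^{e-2}Q$, where $y$ runs over all $d$ variables. A real zero with $w_0=0$ is the origin. A real zero with $w_0=1$ has $w=0$ and $t\in\{0,1\}$.

On $w_0=1$, the function $Q$ can replace $t$ as a coordinate near $(w,t)=(0,0)$. Thresholds of sums of squares in disjoint variables add [3, Lemma 2], so the threshold there is $\lambda_0(\|F\|^2)+1/2$. The two theorems of [3] bound the threshold at the origin by this value.

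The last assertion follows from $\alpha_k(d)\le3$ and $\alpha(d)\le\alpha(d-1)+1$. Q.E.D.

### 3.2. A Learning Coefficient for a Model with a Unique True Parameter

Let $p(x|w)$ be the normal density with mean $F(w)$ and identity covariance, where $F$ is the cubic map of Theorem 2. Let $q$ be standard normal. Then $K=\|F\|^2/2$, and $w=0$ is the only true parameter. Nevertheless, for $d\ge2$,
$$\lambda\le2\log^*d+1 .$$
For example, $\lambda\le9$ when $d=65536$, whereas a regular model has $\lambda=32768$. By Theorem 4, on the other hand, $\lambda$ must tend to infinity with $d$ if the true parameter is unique and the degree of $F$ stays bounded.

## 4. Conclusions

We have shown that the least value of degree times threshold, among real polynomials whose real zero set has codimension $c$, is of order $2^{\alpha(c)}$. Combined with the two methods of [3], this shows how far the threshold at a deepest singular point can fall below the value given by one blowup. For fixed degrees, we have not determined the number of iterations in Remark 1, nor the exact level for the degrees between the ranges listed there.

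## Appendix A

We quote three results.

**Theorem 6 ([15]; see [1,9] for the formula).** *A nonzero real polynomial $f$ has a log resolution $\mu:Y\to\mathbb A^d$ defined over $\mathbb R$. Let $a_E$ and $b_E$ be the orders of $f\circ\mu$ and of the Jacobian along a component $E$ of its simple normal crossing divisor. If $f(0)=0$, then $\lambda_0(f)$ is the minimum of $(b_E+1)/a_E$ over the components that have a real point above the origin.*

**Theorem 7 ([8]).** *Let $\Phi$ be a real polynomial map on $\mathbb R^m$, of degree at most $n$ and with any number of components. If its real zero set $Z$ is nonempty, then on every bounded set,*
$$\operatorname{dist}(b,Z)=O(\|\Phi(b)\|^{1/\ell}),\qquad \ell=(6n)^m .$$

The exponent in [8] is the smaller number $n(6n-3)^{m-1}$.

**Theorem 8 (see [16]).** *The $\delta$-neighborhood of a bounded semialgebraic set of codimension $c$ has volume $O(\delta^c)$ as $\delta\to0$.*

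## Appendix B

Here we use the complex field to lower the degree while keeping control of the real zeros. Bounding degrees by vanishing theorems in this way is a standard technique; see [17, Section 10.1].

We need the following case of [17, Proposition 9.4.26]. If $\Gamma$ is an effective $\mathbb Q$-divisor of degree $s$ on $\mathbb P^d_{\mathbb C}$, with multiplier ideal $\mathcal J(\Gamma)$, then $\mathcal J(\Gamma)\otimes\mathcal O(\lfloor s\rfloor)$ is globally generated.

**Lemma 1.** *Let $f$ be a nonzero real polynomial of degree $D$ with $f(0)=0$, and let $\lambda=\lambda_0(f)$. There is a real polynomial $g$ with $2\le\deg g\le4\lambda D$, $0\in Z(g)\subset Z(f)$ and $\lambda_0(g)<1/2$.*

(Proof) By Theorem 6, $\lambda$ is rational. On the complexified resolution, the multiplier ideal of $2\lambda\operatorname{div}f$ is given by
$$\mathcal J=\{h\in\mathbb C[w]:\ \operatorname{ord}_E(h\circ\mu)\ge\lfloor2\lambda a_E\rfloor-b_E\ \text{ for all }E\}.$$
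Apply the quoted result to the projective closure of this divisor. It shows that $\mathcal J$ has generators $h_j$ of degree at most $2\lambda D$. Set $g=\sum|h_j|^2$ on $\mathbb R^d$. Since $\mathcal J$ contains a power of $f$, we have $Z(g)\subset Z(f)$.

Let $E$ attain the minimum in Theorem 6. Each $h_j\circ\mu$ vanishes along $E$ to order at least $b_E+2$. Hence $g(0)=0$, and integration near a real point of $E$ above the origin gives
$$\lambda_0(g)\le\frac{b_E+1}{2b_E+4}<\frac12 .$$
Finally, a nonzero nonnegative polynomial with a zero has degree at least two. Q.E.D.

## Appendix C

We prove Theorem 3. Call a quantity *elementary in $n$* if it is at most $A_2^{(\sigma)}(n)$ for all $n\ge2$, with an absolute constant $\sigma$.

The first lemma bounds a Vandermonde determinant from below by Chebyshev constants, in the manner of [18].

**Lemma 2.** *Fix $r,N\ge1$ and $R>0$. Set $J=\binom{N+r}{r}$ and $\Sigma=\sum_{|I|\le N}|I|=JNr/(r+1)$, where $I$ runs over multi-indices in $r$ variables. There is $c'>0$ such that every Borel set $\Omega\subset[-R,R]^r$ of positive volume satisfies*
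$$\sup_{\xi_1,\dots,\xi_J\in\Omega}\bigl|\det(\xi_j^I)_{j,\,|I|\le N}\bigr|\ge c'(\operatorname{vol}\Omega)^{2\Sigma/r}.$$

(Proof) We claim that for every $\eta>0$ there are $l_1,\dots,l_r>0$ such that
$$l_1\cdots l_r\gtrsim(\operatorname{vol}\Omega)^{1+\eta},\qquad \sup_\Omega|h|\gtrsim l^I,$$
where $h$ is any polynomial of degree at most $N$ with lexicographically leading term $y^I$. The implied constants depend only on $r,N,R,\eta$.

We use induction on $r$, the case $r=0$ being trivial. Let $\Omega_l$ be the set of $y'=(y_2,\dots,y_r)$ whose fiber in $\Omega$ has length at least $l$, and let $a=\sup_l l\operatorname{vol}\Omega_l$. Then
$$\operatorname{vol}\Omega\le\int_0^{2R}\min\{(2R)^{r-1},a/l\}\,dl=O(a^{1/(1+\eta)}).$$
Choose $l_1\le2R$ with $l_1\operatorname{vol}\Omega_{l_1}\ge a/2$, and apply the induction hypothesis to $\Omega_{l_1}$. This gives the first inequality with exponent $(1+\eta)^2$, which suffices because $\eta$ is arbitrary.

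By induction, the coefficient of $y_1^{I_1}$ in $h$ has absolute value $\gtrsim l_2^{I_2}\cdots l_r^{I_r}$ at some $y'\in\Omega_{l_1}$. The fiber over $y'$ contains a point at distance at least $l_1/(4N)$ from all roots of $h(\cdot,y')$. This proves the claim.

Now list the monomials in increasing order and choose the points one at a time. As a function of the newest point, each leading minor is the preceding minor times a polynomial with leading term $y^I$. We can therefore make the determinant $\gtrsim\prod_Il^I=(l_1\cdots l_r)^{\Sigma/r}$. Take $\eta=1$. Q.E.D.

The next lemma combines the determinant method [19] with the argument relating rank to singularities in [11,20]. We write $P_e$ for the homogeneous part of degree $e$ of a polynomial $P$.

**Lemma 3.** *Let $V$ be a Euclidean space of real forms of degree $e\ge2$ on $\mathbb R^d$, and let $q\ge\max\{e,\dim V\}$ be an integer. There are a subspace $V_0\subset V$, real forms $u_1,\dots,u_t$ and a number $M\ge1$ with the following properties:*

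(i) *$t$ and $M$ are elementary in $q$;*

(ii) *$1\le\deg u_l\le e/2$, and $V_0$ lies in the ideal $(u_1,\dots,u_t)$;*

(iii) *for each $R$, there is $C$ such that*
$$\operatorname{vol}\{\|w\|\le R:\|\nabla P(w)\|\le\tau\}\le C\left(\frac{\tau}{\operatorname{dist}(P_e,V_0)^M}\right)^q$$
*for all $\tau>0$ and all $P$ of degree $e$ with $P_e\in V\setminus V_0$ and $\|P_e\|\le R$. The lower-degree coefficients of $P$ need not be bounded.*

(Proof) Set $r=4eq$ and $N=4re$, with $J,\Sigma$ as in Lemma 2. Consider lists of $J$ pairs of multi-indices $(\beta,\theta)$ in $r$ variables, with $|\theta|\le r(e-2)$. Call a list *admissible* if, for each $j\le N$, the number of pairs with $(e-1)|\beta|+|\theta|=j$ equals the number of monomials of degree $j$. Since $\sum|\theta|\le Jre\le\Sigma/2$, the number $S=\sum|\beta|$ satisfies
$$\Sigma/(2e)\le S\le\Sigma .$$

Fix an admissible list and a real $d\times r$ matrix $U$ of rank $r$. For $w_0$ orthogonal to the image of $U$, set $\Psi(y)=\nabla_yP(w_0+Uy)$. The coefficient matrix of the polynomials $\Psi^\beta y^\theta$ is block triangular by degree. Its determinant $\Delta$ is therefore a homogeneous polynomial of degree $S$ in $P_e$ alone.

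Let $\Omega$ be the set of $y$ for which $w_0+Uy$ belongs to the set in (iii). For $\xi_1,\dots,\xi_J\in\Omega$,
$$|\Delta(P_e)|\,|\det(\xi_j^I)|=|\det(\Psi(\xi_j)^\beta\xi_j^\theta)|=O(\tau^S).$$
If $\Delta(P_e)\ne0$, Lemma 2 gives
$$\operatorname{vol}\Omega=O\bigl((\tau/|\Delta(P_e)|^{1/S})^{rS/(2\Sigma)}\bigr).$$
The exponent is at least $q$, and both $\operatorname{vol}\Omega$ and $\Delta(P_e)$ are bounded. After integrating over $w_0$, the volume in (iii) is thus
$$O\bigl((\tau/|\Delta(P_e)|)^q\bigr). \tag{2}$$

Let $X\subset V$ be the common zero set of all these $\Delta$, with $X=V$ if $d<r$. Finitely many of them define $X$. Let $V_0$ be the span of $X$, and set $M=(6\Sigma)^q$. By Theorem 7, one of these finitely many polynomials satisfies
$$|\Delta(P_e)|\gtrsim\operatorname{dist}(P_e,X)^M\ge\operatorname{dist}(P_e,V_0)^M.$$
Together with (2), this proves (iii).

Let $h\in X$ be nonzero. We claim that $Y=\{\nabla h=0\}\subset\mathbb C^d$ has codimension less than $r$. Otherwise, by Bertini's theorem, $\nabla(h\circ U)$ has no nonzero complex zero for generic $U$, and hence for some real $U$ of rank $r$. Its components then form a regular sequence. The ring $\mathbb R[y]$ is free over the algebra that they generate, with a basis of monomials of degree at most $r(e-2)$. This yields an admissible list with $\Delta(h)\ne0$, a contradiction.

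Near a smooth point $z$ of $Y$ on a component of largest dimension, $Y$ is defined by fewer than $r$ local coordinates $\varphi_i$. Both $\nabla h$ and, by Euler's identity, $h$ vanish on $Y$. Hence, $h=\sum\varphi_i\psi_i$ with holomorphic $\psi_i$ vanishing at $z$. Taking the part of degree $e$ in the Taylor expansion of $h(z+w)$, we obtain
$$h(w)=\sum_i\sum_{j=1}^{e-1}\varphi_{i,j}(w)\psi_{i,e-j}(w),$$
where the second index is the degree. Each product has a factor of degree at most $e/2$. The real and imaginary parts of these factors, at most $2er$ forms, generate a real ideal containing $h$.

Doing this for a basis of $V_0$ chosen in $X$ proves (ii), with $t\le2erq$. The formulas for $t$ and $M$ give (i). Q.E.D.

### Step 1

A *system* is a finite list $g$ of real polynomials $g_i(b,w)$, with parameters $b\in\mathbb R^m$ and variables $w\in\mathbb R^d$. Each $g_i$ carries a nonnegative integer *label* $e_i\ge\deg_wg_i$, and it is *active* if $e_i>0$.

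The system has *size at most $n$* if $m$, the number of active equations, the labels and the total degrees are all at most $n$. There is no restriction on $d$ or on the number of inactive equations.

We call a system *$(n,L)$-stable* if, for each $R$, there are sets $E_\varepsilon\subset\mathbb R^d$ of volume $O(\varepsilon^n)$ with the following property for small $\varepsilon$. Whenever
$$\|b\|,\|w\|\le R,\qquad w\notin E_\varepsilon,\qquad \|g(b,w)\|\le\varepsilon,$$
the point $(b,w)$ is within $O(\varepsilon^{1/L})$ of a real zero of $g$. Note that $E_\varepsilon$ does not depend on $b$.

We can remove the label one. In a system of size at most $n$, the equations with this label involve $w$ only through at most $n\binom{2n}{n}\le n4^n$ linear forms. After an orthogonal change of $w$, they involve at most $n4^n$ coordinates, which we declare to be parameters. These equations become inactive, the other labels are kept, and the size is at most $n+n4^n$.

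Stability of the new system implies the same stability of the old one: multiply each exceptional set by a ball in the transferred coordinates. From now on, all active labels are at least two.

### Step 2

We show the following, for a function $T=A_2^{(\sigma)}$ with an absolute $\sigma\ge4$.

*Let $g$ have size at most $n$, where $n\ge2$. For each active $g_i$, there is a system $g^{[i]}$ of size at most $T(n)$ such that:*

(a) *its active labels arise from those of $g$ by lowering $e_i$ by one (deleting it if $e_i=2$) and adding labels that are at most $e_i/2$;*

(b) *if all $g^{[i]}$ are $(T(n),L)$-stable, where $L\ge1$, then $g$ is $(n,T(n)L)$-stable.*

Set $\ell=(6n)^n$ and $q=14n^2\ell$. Fix an active $g_i$ and write $e=e_i$. Let $V$ be spanned by the forms $g_j(b,\cdot)_e$ with $e_j=e$ and $b\in\mathbb R^m$. Then $\dim V\le n4^n\le q$. Take $V_0,u_l,M$ from Lemma 3, and let $\pi:V\to V_0$ be the orthogonal projection. Choose linear maps $v_l$ from $V$ to the forms of degree $e-\deg u_l$ with $\pi h=\sum u_lv_l(h)$.

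Add parameters $\gamma_1,\dots,\gamma_t$ and $\nu_j$ ($e_j=e$, $j\ne i$), and set
$$H=g_i+\sum_{e_j=e,\ j\ne i}\nu_jg_j,\qquad g_i'=\sum_l\gamma_lv_l(H_e)+(H-H_e).$$
Here, $H_e$ is the part of degree $e$ in $w$. We have the identity
$$H=g_i'+\sum_l(u_l-\gamma_l)v_l(H_e)+(H_e-\pi H_e). \tag{3}$$

The system $g^{[i]}$ consists of:

- all $g_j$ with $j\ne i$, with their old labels;
- $g_i'$, with label $e-1$;
- each $u_l-\gamma_l$, with label $\deg u_l$;
- the coefficients of the form $H_e-\pi H_e$, with label zero.

Its size is at most $2n+t$. By (3), each of its real zeros gives a real zero of $g$. We then remove the label one by Step 1. Assertion (a) holds, and the size remains elementary in $n$. Choose $\sigma$ so that $T(n)$ bounds this size and also $9n^2\ell M$, for every $e$.

To prove (b), let $(b,w)$ be bounded with $\|g(b,w)\|\le\varepsilon$, and set $\rho=\varepsilon^{1/(3n\ell)}$. If the inactive equations have no real zero, there is no such point for small $\varepsilon$. Otherwise, by Theorem 7, we can move $b$ by $O(\rho^{3n})$ so that they vanish. The active equations are then $O(\rho^{3n})$. If there are none, we are finished. In the remaining situation, there are two cases.

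*Case 1.* Suppose that $\|\sum\mu_j\nabla_wg_j(b,w)\|\ge\rho^n$ whenever $\max|\mu_j|=1$, where $j$ runs over the active equations.

The derivative at $w$ of the active map $\Phi=(g_j(b,\cdot))_j$ then has a right inverse $B$ of norm $O(\rho^{-n})$. On the ball $\|y\|\le2\|\Phi(w)\|$, the map $y\mapsto y-\Phi(w+By)$ has Lipschitz constant $O(\rho^{-2n}\rho^{3n})$. For small $\varepsilon$, it is a contraction of this ball. Its fixed point gives a real zero within $O(\rho^{2n})$.

*Case 2.* Suppose that some $\mu$ with $\max|\mu_j|=1$ violates the inequality.

Choose $i$ to maximize $|\mu_i|\rho^{-e_i}$, and set $e=e_i$ and $\nu_j=\mu_j/\mu_i$. Then $|\mu_i|\ge\rho^{n-2}$. Moreover, $|\nu_j|$ is at most $\rho$, $1$ or $\rho^{-n}$, according as $e_j>e$, $e_j=e$ or $e_j<e$. Therefore,
$$P=\sum_{2\le e_j\le e}\nu_jg_j(b,\cdot)$$
satisfies $\|\nabla P(w)\|=O(\rho)$, and $P_e=H_e$ is bounded. Set $\delta=\operatorname{dist}(P_e,V_0)$.

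First, suppose that $\delta\ge\rho^{1/(2M)}$. Round $b$ and the $\nu_j$ to a grid of mesh $\rho^{n+1}$. There are $O(\rho^{-n(n+1)-n(2n+1)})=O(\rho^{-4n^2})$ possible grid points. Rounding changes the coefficients of $P$ by $O(\rho)$. It thus preserves $\|\nabla P(w)\|=O(\rho)$ and leaves the distance from $V_0$ at least $\rho^{1/(2M)}/2$. By Lemma 3, all such $w$ lie in a set of volume
$$O(\rho^{q/2-4n^2})=O(\rho^{3n^2\ell})=O(\varepsilon^n).$$
This set does not depend on $b$, and we include it in $E_\varepsilon$.

Next, suppose that $\delta<\rho^{1/(2M)}$. Put $\gamma_l=u_l(w)$. All parameters of $g^{[i]}$ are bounded, and by (3), all of its equations are $O(\rho^{1/(2M)})$. For small $\varepsilon$, their norm is at most
$$\varepsilon'=\rho^{1/(3M)}=\varepsilon^{1/(9n\ell M)}.$$
The exceptional set of $g^{[i]}$ at $\varepsilon'$ has volume $O(\varepsilon'^{\,T(n)})=O(\varepsilon^n)$, and we include it in $E_\varepsilon$. Outside it, there is a real zero of $g^{[i]}$, and hence of $g$, within $O(\varepsilon'^{\,1/L})$.

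In all cases, the total displacement is $O(\varepsilon^{1/(T(n)L)})$. This proves (b).

### Step 3

Start from the single equation $f$, with label $D$ and no parameters, and apply Step 2 repeatedly. We obtain a tree of systems. Those at depth $p$ have size at most $n_p=T^{(p)}(n)$.

Define the *class* of an active label $e$ to be $\lfloor\log_2e\rfloor$. The class of a step is that of the label that it lowers. By (a), a step of class $j$ strictly decreases the sum of the labels of class $j$ and does not change the labels of higher class.

Define
$$B_0=T,\qquad B_j(n)=B_{j-1}^{(n^2+1)}(n).$$
If all steps of a branch between depths $p$ and $p'$ have class at most $j$, then
$$n_{p'+1}\le B_j(n_p). \tag{4}$$
For $j=0$, there are no such steps, so $p'=p$. For $j\ge1$, the labels at depth $p$ sum to at most $n_p^2$, so there are at most $n_p^2$ steps of class $j$. They divide the branch into at most $n_p^2+1$ runs of lower class, and (4) follows by induction.

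We also have $B_j\le A_{j+2}^{(\sigma)}$. This holds for $j=0$. If it holds for $j-1$, then (1) gives
$$B_j(n)\le A_{j+2}\bigl(\sigma(n^2+1)+n\bigr)\le A_{j+2}^{(\sigma)}(n),$$
because $\sigma(n^2+1)+n\le A_2^{(\sigma-1)}(n)$ for $\sigma\ge4$ and $n\ge2$.

Since $D<2^k$, every branch has at most $D$ steps of class $k-1$ and none of higher class. By (4), the tree has a finite depth $p$, and
$$n_{p+1}\le B_{k-2}^{(D+1)}(n)\le A_k^{(\sigma(D+1))}(n).$$

A leaf has no active equations, so (b) applies to it with $L=1$. Working back to the root, we find that $f$ is $(n,n_1\cdots n_{p+1})$-stable. Since $n_{i+1}\ge n_i^2$,
$$n_1\cdots n_{p+1}\le n_{p+1}^2\le A_k^{(2\sigma D)}(n).$$
This proves Theorem 3 with $C_0=2\sigma$. Q.E.D.
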